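# n-Step cutset inequalities: a short facet proof by complementary covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Kianfar introduced the $n$-step cutset inequalities for multi-module capacitated network design and gave conditions under which they define facets of the directed single-commodity cutset polyhedron. We give a short, self-contained proof of their main theorem. The $n$-step mixed integer rounding (MIR) function is the cost of a greedy solution to a covering problem, and the greedy solutions for two complementary amounts add up to an optimal one. This supplies a tight point for every capacity variable by a single construction. The proof also needs fewer hypotheses. It suffices that the rounding parameters are module sizes, that they satisfy the $n$-step MIR conditions with a positive last remainder, and that the inequality selects an arc in each direction across the cut. We also reprove the facet theorems for the flow cutset and capacity cutset inequalities, adding two nondegeneracy hypotheses without which they can fail.

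**Keywords.** Network design; Cutting planes; $n$-Step cutset inequalities; Cutset polyhedron; $n$-Step MIR; Facets

## 1 Introduction

Capacity in communication and transportation networks is bought in whole units, such as cables or vehicles, which come in a few standard sizes. Choosing these units and routing a flow through them at least cost is the *multi-module capacitated network design* (MMND) problem.

We consider its directed single-commodity version. A digraph $G$ has node demands $d_v$ that sum to zero. Arc $a$ has existing capacity $g^a\ge 0$, and modules of sizes $C_1>\dots>C_M>0$ may be added to it. With $x_a$ the flow on $a$ and $y^a_t$ the number of modules of size $C_t$ on $a$, the constraints are

$$\sum_{a\text{ enters }v}x_a-\sum_{a\text{ leaves }v}x_a=d_v\quad\text{for every node }v,\tag{1}$$

$$0\le x_a\le\sum_{t=1}^M C_ty^a_t+g^a,\quad y^a\in\mathbb Z_+^M\quad\text{for every arc }a.\tag{2}$$

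Let $X$ be the convex hull of the solutions.

Many strong inequalities for such models come from a single cut of the network. Magnanti and Mirchandani [9], Bienstock and Günlük [3], and Chopra et al. [4] derived them for a few divisible module sizes. Atamtürk [1] allowed arbitrary sizes and obtained facets that round with respect to one module. Raack et al. [11] showed when facets for a cut remain facets for the whole network. Kianfar and Fathi [7] introduced $n$-step MIR, which rounds with respect to $n$ numbers in succession. Facet conditions for it on knapsack and single-node flow sets appear in [2, 6].

Luo and Kianfar [8] applied $n$-step MIR to cuts. Their main result, [8, Theorem 2], gives conditions under which the resulting inequality defines a facet. Their proof is the only one we know for general $n$. It evaluates the rounding function in closed form, which requires a spacing condition on the module sizes. It then uses six families of points to solve for the coefficients of the facet one after another. Table 1 compares its hypotheses with ours.

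**Table 1:** Hypotheses of the main facet theorem. Both versions assume the $n$-step MIR conditions and a positive last remainder.

| Reference | Rounding parameters | Spacing condition | Arcs required in each direction |
|---|---|---|---|
| [8] | all $M$ module sizes | yes | one selected, one unselected |
| This paper | any $n\le M$ module sizes | no | one selected |

The contributions are the following.

- We prove the facet theorem under the weaker hypotheses of Table 1 (Theorem 2). The proof uses two elementary lemmas and needs no closed form for the coefficients of general modules. The first lemma also gives validity, so no result on $n$-step MIR is assumed.
- We reprove the facet theorems for the flow cutset and capacity cutset inequalities (Theorem 3). Here we add that the net demand is positive and exclude one degenerate type of cut. The statements in [8] can fail without these hypotheses.

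Several ingredients are known. The slack reformulation in Section 3 is the one used in [1, 8]. The greedy expansion of a coefficient and the inequality in Lemma 1 come from [7], and exchange arguments like our proof of that lemma are customary for divisible knapsacks; see [10]. The basic covers of Section 4 correspond to tight points used in [8]. The identity in Lemma 2(a) is the symmetry condition of Gomory and Johnson [5], and for $n$-step MIR it also follows from the group-theoretic results of [7]. What we add is a direct proof of this identity at the level of solutions, and its use in place of the coefficient calculations of [8].

Section 2 fixes notation. Section 3 proves validity, Section 4 proves the facet results, and Section 5 concludes. The Appendix contains two proofs that the main theorem does not need.

## 2 Necessary background

### 2.1 The cutset polyhedron

Fix a nonempty proper node set $U$. Let $A^+$ and $A^-$ be the sets of arcs entering and leaving $U$, and let $d=\sum_{v\in U}d_v$. We write $x(S)=\sum_{a\in S}x_a$, and likewise for other vectors. Summing (1) over $U$ gives

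$$x(A^+)-x(A^-)=d.\tag{3}$$

The *cutset polyhedron* $P$ is the convex hull of the points, indexed by the arcs of $A^+\cup A^-$, that satisfy (2) and (3).

We select arc sets $S^+\subseteq A^+$ and $S^-\subseteq A^-$, and put

$$R^\pm=A^\pm\setminus S^\pm,\qquad D=d-g(S^+)+g(S^-).$$

In [8], $P$ and $S^\pm$ are denoted by $P^d_U$ and $A^\pm_\subset$.

We use the usual test for facets. A nonempty proper face $F$ is a facet if every linear equation holding on $F$ is a linear combination of the equation defining $F$ and equations holding on the whole polyhedron.

### 2.2 The n-step MIR function

Fix $\alpha_1>\dots>\alpha_n>0$. For real $u$, let $u^{(0)}=u$ and let $u^{(k)}\in[0,\alpha_k)$ be the remainder of $u^{(k-1)}$ on division by $\alpha_k$. Put

$$w_k=D^{(n)}\prod_{l=k+1}^n\left\lceil D^{(l-1)}/\alpha_l\right\rceil,\qquad k=0,\dots,n.$$

The *$n$-step MIR function* $\mu=\mu^n_{\alpha,D}$ of [7] is

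$$\mu(u)=\begin{cases}\displaystyle\sum_{k<m}w_k\left\lfloor\frac{u^{(k-1)}}{\alpha_k}\right\rfloor+w_m\left\lceil\frac{u^{(m-1)}}{\alpha_m}\right\rceil&\text{if }m\text{ is the least index in }\{1,\dots,n\}\text{ with }u^{(m)}\ge D^{(m)},\\[3mm]\displaystyle\sum_{k\le n}w_k\left\lfloor\frac{u^{(k-1)}}{\alpha_k}\right\rfloor+u^{(n)}&\text{if there is no such index,}\end{cases}$$

where the sums start at $k=1$. In particular, $\mu(0)=0$, $\mu(\pm\alpha_1)=\pm w_1$ and $\mu(D)=w_0$. The *$n$-step MIR conditions* are

$$\alpha_k\left\lceil D^{(k-1)}/\alpha_k\right\rceil\le\alpha_{k-1},\qquad k=2,\dots,n.\tag{4}$$

Write $q_k=\lfloor D^{(k-1)}/\alpha_k\rfloor$. If $D^{(n)}>0$, then $D^{(k)}>0$ and $w_k>0$ for $k=1,\dots,n$, and

$$D^{(k-1)}=q_k\alpha_k+D^{(k)},\qquad w_{k-1}=(q_k+1)w_k,\qquad w_n=D^{(n)}.\tag{5}$$

In that case (4) reads $(q_k+1)\alpha_k\le\alpha_{k-1}$.

## 3 n-step cutset inequalities

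The *$n$-step cutset inequality* of [8] is

$$\sum_{t=1}^M\mu(C_t)\,y_t(S^+)+\sum_{t=1}^M\bigl(C_t+\mu(-C_t)\bigr)y_t(S^-)+x(R^+)-x(S^-)\ \ge\ \mu(D)-g(S^-).\tag{6}$$

It is easier to handle after an invertible affine change of variables. Let $\sigma_a=\sum_tC_ty^a_t+g^a-x_a$ for $a\in S^+\cup S^-$, and $\sigma_a=x_a$ for the other arcs. Let $c^a_t$ be $C_t$ for $a\in S^+$, $-C_t$ for $a\in S^-$, and $0$ otherwise. Partition the arcs into $J=S^-\cup R^+$ and $K=S^+\cup R^-$. The constraints of $P$ become

$$\sum_{a,t}c^a_t\,y^a_t+\sigma(J)-\sigma(K)=D,\tag{7}$$

$$0\le\sigma_a\le\sum_tC_ty^a_t+g^a,\qquad y^a\in\mathbb Z_+^M,\tag{8}$$

and (6) becomes

$$\sum_{a,t}\mu(c^a_t)\,y^a_t+\sigma(J)\ \ge\ w_0.\tag{9}$$

**Definition 1.** *Let $D^{(n)}>0$. A vector $(z;s)\in\mathbb Z\times\mathbb Z_+^{n-1}\times\mathbb R_+$ has* size *$\sum_k\alpha_kz_k+s$ and* cost *$\sum_kw_kz_k+s$. It is a* cover *of $u$ if its size is at least $u$.*

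*The* greedy cover *$\gamma(u)$ is built in steps $k=1,\dots,n$. Step $k$ sets $z_k=\lfloor u^{(k-1)}/\alpha_k\rfloor$. If $u^{(k)}\ge D^{(k)}$, it then* rounds up*: it adds $1$ to $z_k$ and stops, leaving all later entries and $s$ equal to zero. If no step rounds up, then $s=u^{(n)}$.*

Note that $z_1$ may be negative. The vector $\gamma(u)$ is a cover of $u$, and the formula for $\mu$ says exactly that its cost is $\mu(u)$.

**Lemma 1.** *If $D^{(n)}>0$ and (4) holds, then every cover of $D$ costs at least $w_0$.*

*Proof.* By (4) and (5), the following exchanges preserve the cost and do not decrease the size:

- if $s\ge D^{(n)}$, subtract $D^{(n)}$ from $s$ and add $1$ to $z_n$;
- if $k\ge2$ and $z_k>q_k$, subtract $q_k+1$ from $z_k$ and add $1$ to $z_{k-1}$.

Exhaust the first exchange, and then the second for $k=n,\dots,2$. Now $s<D^{(n)}$ and $z_k\le q_k$ for $k\ge2$, so $\sum_{k\ge2}\alpha_kz_k+s<D^{(1)}$. The size is at least $D=q_1\alpha_1+D^{(1)}$, so $z_1\ge q_1+1$. The cost is therefore at least $(q_1+1)w_1=w_0$. □

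**Theorem 1** ([8, Theorem 1])**.** *If (4) holds, then (6) is valid for $P$.*

*Proof.* If $D^{(n)}=0$, then $\mu\equiv0$ and (9) says $\sigma(J)\ge0$. Otherwise take a point satisfying (7) and (8). By (7), the vector $\sum_{a,t}y^a_t\gamma(c^a_t)+(0;\sigma(J))$ is a cover of $D$. Its cost is the left side of (9), so Lemma 1 applies. □

## 4 Facet-defining n-step cutset inequalities

Throughout this section, $D^{(n)}>0$ and (4) holds.

**Definition 2.** *The* basic covers *are*

$$p^0=(q_1,\dots,q_n;\,D^{(n)}),\qquad p^k=(q_1,\dots,q_{k-1},\,q_k+1,\,0,\dots,0;\,0),\quad k=1,\dots,n.$$

By (5), each of them costs $w_0$. The size of $p^0$ is $D$, and the size of $p^k$ is $D+\alpha_k-D^{(k)}>D$ for $k\ge1$. We write $e_k$ for the vector with $z_k=1$ and all other entries zero.

**Lemma 2.**

*(a) For every real $u$, $\gamma(u)+\gamma(D-u)$ is a basic cover. Hence $\mu(u)+\mu(D-u)=w_0$.*

*(b) Every cover of $u$ costs at least $\mu(u)$. Moreover, $\mu(\alpha_k)=w_k$ for $k=1,\dots,n$.*

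*Proof.* (a) Run the greedy procedure on $u$ and $\bar u=D-u$ together. Suppose both runs reach step $k$, their earlier entries add up to $q_1,\dots,q_{k-1}$, and $u^{(k-1)}+\bar u^{(k-1)}=D^{(k-1)}$. This holds for $k=1$. The sum $u^{(k)}+\bar u^{(k)}$ is then $D^{(k)}+\alpha_k$ or $D^{(k)}$.

In the first case the two quotients add up to $q_k-1$. Both remainders exceed $D^{(k)}$, so both runs round up, and the total is $p^k$.

In the second case the quotients add up to $q_k$. If one remainder equals $D^{(k)}$, that run rounds up. The other has remainder $0$ and contributes nothing more, so the total is again $p^k$. Otherwise neither run rounds up. Then our supposition holds for $k+1$ if $k<n$, and the total is $p^0$ if $k=n$.

(b) Adding $\gamma(D-u)$ to a cover of $u$ gives a cover of $D$. So the first claim follows from Lemma 1 and (a). Since $e_k$ covers $\alpha_k$ and $p^k-e_k$ covers $D-\alpha_k$, we get $\mu(\alpha_k)\le w_k$ and $\mu(D-\alpha_k)\le w_0-w_k$. By (a), both are equalities. □

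We can now prove the main theorem.

**Theorem 2.** *The $n$-step cutset inequality (6) is facet-defining for $P$ if*

*(a) $\alpha_1,\dots,\alpha_n\in\{C_1,\dots,C_M\}$,*

*(b) $D^{(n)}>0$ and (4) holds,*

*(c) $S^+\ne\emptyset$ and $S^-\ne\emptyset$.*

*Proof.* Let $F$ be the face on which (9) is tight, and let

$$\sum_a\pi_a\sigma_a+\sum_{a,t}\beta^a_ty^a_t=\theta\tag{10}$$

hold on $F$. Fix $i\in S^+$ and $j\in S^-$. By subtracting multiples of (7) and of the equality form of (9), we may assume $\pi_i=\pi_j=0$. We show that all coefficients of (10) then vanish.

*Dropping bounds.* Call $(\sigma,y)$ *tight* if it satisfies (7), satisfies (9) with equality, has $\sigma\ge0$ and integral $y$, and has $y^a_t\ge0$ whenever $C_t\ne\alpha_1$. Let $\delta$ be the direction that keeps $\sigma$ fixed and adds modules of size $\alpha_1$, namely $|S^-|$ on each arc of $S^+$ and $|S^+|$ on every other arc. Since $\mu(-\alpha_1)=-\mu(\alpha_1)$, this changes the left side of neither (7) nor (9). Adding $N\delta$ to a tight point therefore gives a point of $F$ for all large integers $N$. Hence (10) holds at every tight point.

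*Placing a cover.* For a cover $p=(z;s)$ of $u$, let $L(p,u)$ be the point with $z_k$ modules of size $\alpha_k$ on arc $i$ for each $k$, with $\sigma_j=s$, with $\sigma_i$ equal to the size of $p$ minus $u$, and with all other entries zero. At $L(p,u)$ the left side of (7) is $u$. By Lemma 2(b), the left side of (9) is the cost of $p$. The left side of (10) is $\sum_k\lambda_kz_k$, where $\lambda_k$ is the coefficient of the modules of size $\alpha_k$ on arc $i$.

The points $L(p^0,D),\dots,L(p^n,D)$ are tight. The first nonzero entry of $p^k-p^0$ is a $1$ in position $k$. Comparing $L(p^k,D)$ with $L(p^0,D)$ for $k=n,\dots,1$ thus gives $\lambda_n=\dots=\lambda_1=0$. So the left side of (10) vanishes at every $L(p,u)$, and $\theta=0$.

*The remaining coefficients.* For any $a$ and $t$, put $u=D-c^a_t$ and add $1$ to the entry $y^a_t$ of $L(\gamma(u),u)$. The result is tight by Lemma 2(a), so $\beta^a_t=0$.

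For $a\in J$, move the positive value of $\sigma_j$ in $L(p^0,D)$ to $\sigma_a$. For $a\in K$, move the positive value of $\sigma_i$ in $L(p^1,D)$ to $\sigma_a$. The point remains tight, so $\pi_a=0$.

Finally, $F$ is nonempty because tight points exist. It is proper because installing one more module of size $\alpha_1$ on $i$, with $x$ unchanged, raises the left side of (6) by $w_1>0$. □

**Remark 1.** Theorem 2 contains [8, Theorem 2]. That result assumes (b) and (c), takes $n=M$ and $\alpha_k=C_k$, requires $R^+$ and $R^-$ to be nonempty, and imposes the spacing condition

$$D^{(n+2-t)}<\alpha_1-\alpha_t\le\alpha_{n+2-t},\qquad t=2,\dots,n.$$

For $n\ge2$, the spacing condition forces $C_1\le2C_2$. None of the module sets in the experiments of [8] satisfies it.

**Example 1.** We use the data of [8, Example 1]: $\alpha=C=(27,13,6)$, $d=50$, $g=0$, $A^+=\{1,2\}$, $A^-=\{3,4\}$, $S^+=\{2\}$ and $S^-=\{3\}$. Inequality (6) is

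$$16y^2_1+8y^2_2+4y^2_3+11y^3_1+6y^3_2+4y^3_3+x_1-x_3\ge32.$$

The spacing condition fails, but Theorem 2 shows that this is a facet. To find a tight point that uses $y^3_2$, note that $c^3_2=-13$ and

$$\gamma(-13)+\gamma(63)=(-1,1,0;1)+(2,0,1;3)=(1,1,1;4)=p^0.$$

Placing $\gamma(63)$ gives $y^2=(2,0,1)$, $y^3=(0,1,0)$, $x_2=60$ and $x_3=10$, with all other entries zero.

When $S^-=\emptyset$, inequality (6) is called a *flow cutset* inequality. If also $R^+=\emptyset$, it is a *capacity cutset* inequality. These are the subjects of [8, Theorems 3 and 4], and we treat them together.

**Theorem 3.** *Let $S^-=\emptyset\ne S^+$ and $\alpha=(C_1,\dots,C_n)$. Then (6) is facet-defining for $P$ if*

*(a) $D>0$, $D^{(n)}>0$ and (4) holds,*

*(b) $R^+\ne\emptyset$ or $C_M\ge D^{(n)}$,*

*(c) at least one of the following holds: $A^-\ne\emptyset$, $\;g(S^+)>0$, $\;|S^+|=1$, $\;D>C_n$.*

*Proof.* See the Appendix. □

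**Remark 2.** The hypotheses $D>0$ and (c) are not stated in [8], although the proofs there use an arc of $A^-$ and need $q_1\ge0$. Neither hypothesis can simply be omitted.

If $D<0$, then $w_0\le0$ and (6) follows from nonnegativity. For $D<-C_1$ its face is empty.

If (a) holds and (c) fails, then $d=D=w_0<C_n$ and $\mu(C_t)=\min\{C_t,D\}$. In this case (6) is the sum of (3) and the valid inequalities $\sum_t\min\{C_t,D\}\,y^a_t\ge x_a$, $a\in S^+$. Its face satisfies $|S^+|+1\ge3$ independent equations, whereas $P$ satisfies only one, so it is not a facet.

As in [8], these facets carry over to the network by the argument of Raack et al. [11].

**Corollary 1.** *Assume the hypotheses of Theorem 2 or Theorem 3. If $U$ and its complement induce strongly connected subgraphs of $G$, then (6) is facet-defining for $X$.*

*Proof.* See the Appendix. □

## 5 Concluding remarks

The facet property in Theorem 2 rests on two facts about covers. No cover of $D$ costs less than $\mu(D)$, and the greedy covers of $u$ and $D-u$ together cost exactly $\mu(D)$. The second fact holds for every real $u$, which is why the spacing of the module sizes plays no role. We have treated only the directed single-commodity model. The undirected, bidirected and multi-commodity variants in [8] would require further arguments.

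## Appendix

**Proof of Theorem 3.** Here $J=R^+$ and $K=S^+\cup A^-$. Since $D>0$, the basic covers are nonnegative and $D^{(n)}\le D$. Let (10) hold on the face $F$. Modules on arcs outside $S^+$ occur in neither (7) nor (9) and can be added freely, so their coefficients in (10) are zero. We give these arcs ample capacity throughout.

Suppose modules of total size $Y$ are placed on $S^+$, and an amount $s\in[0,D]$ is assigned to $\sigma_a$ for one $a\in R^+$, with $Y+s\ge D$. (If $R^+=\emptyset$, we require $s=0$.) The surplus $Y+s-D$ is at most $Y$, so it can be spread over the variables $\sigma_a$, $a\in K$, within the bounds (8). This gives a feasible point. By Theorem 1, the point lies in $F$ if the left side of (9) is at most $w_0$. Placing any $p^k$ with $k\ge1$ shows that $F$ is nonempty, and $F$ is proper as in Theorem 2.

We first show that $\pi$ is constant on $K$. Distribute the modules of $p^n$ over $S^+$ in any way. The surplus $\alpha_n-D^{(n)}$ is positive and smaller than the total capacity of $K$. Spread it in proportion to capacity. A small amount can then be shifted between any two arcs of $K$ with positive capacity without leaving $F$, so such arcs have equal $\pi_a$. There are three cases.

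- If $A^-\ne\emptyset$ or $g(S^+)>0$, some arc of $K$ always has positive capacity, and every other arc of $K$ can be given some.
- If not, but $D>C_n$, then $K=S^+$ and $p^n$ has at least two modules. These can go on any two arcs.
- Otherwise $|K|=1$ by (c).

So $\pi$ is constant on $K$ in each case.

Fix $i\in S^+$. Subtract a multiple of (7) to make $\pi$ zero on $K$, and then a multiple of the equality form of (9) to make $\beta^i_n=0$. Placing $p^k$ on $i$ and comparing with $p^n$, for $k=n-1,\dots,1$, gives $\beta^i_k=0$. Hence $\theta=0$. Placing $p^0$ on $i$, with $s$ on any $a\in R^+$, gives $\pi_a=0$.

Finally, take any $a\in S^+$ and any $t$, and put one module of size $C_t$ on $a$. If $t\le n$, add $p^t-e_t$ on $i$. The left side of (9) is then $w_0$. If $t>n$, add $(q_1,\dots,q_n)$ on $i$ and take $s=\max\{0,D^{(n)}-C_t\}$, which by (b) is zero when $R^+=\emptyset$. Both $e_n$ and $(0;C_t)$ cover $C_t$, so $\mu(C_t)\le\min\{D^{(n)},C_t\}$ by Lemma 2(b). The left side of (9) is therefore at most $w_0$. In both cases the point lies in $F$, so $\beta^a_t=0$. □

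**Proof of Corollary 1.** Call the arcs outside $A^+\cup A^-$ *inner*. Every solution of (2) and (3) on the cut extends to the whole network. Indeed, the residual demands sum to zero on each side, so they can be routed on inner arcs by strong connectivity, with modules added as needed. Hence (6) defines a nonempty proper face $F'$ of $X$.

Take an equation that holds on $F'$. Adding a module to an inner arc does not leave $F'$, so these modules have coefficient zero. Adding flow around a directed cycle of inner arcs, together with enough modules, does not leave $F'$ either. So the flow coefficients sum to zero on every such cycle. By strong connectivity, the inner flow coefficients are differences of node potentials, and subtracting a combination of the equations (1) removes them.

The remaining equation involves only the arcs of the cut and holds on the face $F$ of $P$. By the proofs of Theorems 2 and 3, it is a combination of (3) and the equality form of (6). Since (3) holds on $X$, the face $F'$ is a facet. □
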